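# Limits of Gaussian Auxiliary RVs in the Gray-Wyner Network for Multivariate Gaussian Sources: Order-Tight Bounds on the Loss under Convex Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the optimality of a Gaussian auxiliary random variable (RV) in the Gray-Wyner network extends beyond square-error distortion. The two sources are jointly Gaussian, of dimension at most $p$, with at most $r$ nonzero canonical correlations. The loss of Gaussian auxiliary RVs is measured in the weighted rate $R_0+\alpha_1R_1+\alpha_2R_2$, for fixed $\alpha_1,\alpha_2\le1$ with $\alpha_1+\alpha_2>1$. For convex difference distortions within a factor $1+\varepsilon\le 2$ of the square error, the worst-case loss is of order $r\ln(\varepsilon p/r)$, whenever $\varepsilon p/r$ exceeds a constant that depends on the weights. It is therefore unbounded for every $\varepsilon>0$, even with one canonical correlation. Over all dimensions, the worst-case ratio of the Gaussian to the optimal weighted rate is exactly $\alpha_1+\alpha_2$, which is also guaranteed by leaving the common link unused. For all even convex difference distortions and large $p$, the worst-case loss is of order $r\ln(ep/r)$.

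## I. Introduction, Literature Review, Main Results

In the network of Gray and Wyner [1], an encoder observes independent copies of $X=(X_1,X_2)$. It sends a common message of rate $R_0$ to two decoders and a private message of rate $R_i$ to decoder $i$, which reproduces $X_i$ with average distortion at most $\Delta_i$. The rate region is the closure of the set of triples with
$$R_0\ge I(X;W),\qquad R_i\ge R_{X_i|W}(\Delta_i),\quad i=1,2,$$
for some auxiliary RV $W$. Here $R_{X_i|W}$ is the conditional rate distortion function (RDF). The region is described by the values
$$T=\inf_W J(W),\qquad J(W)\triangleq I(X;W)+\alpha_1R_{X_1|W}(\Delta_1)+\alpha_2R_{X_2|W}(\Delta_2),\tag{1}$$
where $0\le\alpha_i\le1$ and $\beta\triangleq\alpha_1+\alpha_2-1\ge0$. We write $T^G$ for the infimum over those $W$, of any finite dimension, that are jointly Gaussian with $X$. The private test channels remain unrestricted in $T^G$.

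For scalar Gaussian sources with square-error distortions, the lossy common information was studied by Viswanatha, Akyol and Rose [3] and by Xu, Liu and Chen [4]. Sula and Gastpar [5] proved that a Gaussian $W$ gives the best trade-off between $R_0$ and $R_1+R_2$. Yu [6] computed the whole region, and Zhou and Yu [7] found its second-order asymptotics. Bounds for non-Gaussian sources, again under square error, appear in [8].

The starting point of this paper is the theorem of Stylianou, Charalambous and van Schuppen [2], which states that $T^G=T$ for multivariate Gaussian sources with square-error distortions. None of our theorems relies on it.¹

For general difference distortions, Zamir [9] and Lastras and Berger [10] bound rate losses in related problems by additive test channels whose noise is matched to the distortion measure. Those bounds do not address the restriction to a Gaussian auxiliary RV. We know of no earlier bound on the cost of this restriction in the Gray-Wyner network for non-quadratic distortions.

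*Main Results of this Paper.* Let $X_i:\Omega\to\mathbb R^{p_i}$, $i=1,2$, be jointly Gaussian, with
$$Q_{(X_1,X_2)}\succ0,\qquad p_1,p_2\le p,\qquad \operatorname{rank}Q_{X_1,X_2}\le r,\qquad 1\le r\le p.\tag{2}$$
The rank of the cross-covariance $Q_{X_1,X_2}$ is the number of nonzero canonical correlations. The distortions are $f_i(x_i-\widehat x_i)$, with levels $\Delta_i>0$, and the $f_i$ belong to one of two classes.

- $\mathcal F_\varepsilon$, for $0\le\varepsilon\le1$, consists of the convex functions with $|x|^2\le f(x)\le(1+\varepsilon)|x|^2$.
- $\mathcal F_{\rm c}$ consists of the even, convex, lower semicontinuous functions with values in $[0,\infty]$ that vanish at $0$ and are finite near $0$. It includes the powers of order at least one of every norm.

Let $L_\varepsilon(p,r)$ and $L_{\rm c}(p,r)$ be the suprema of $T^G-T$ over all sources (2), all levels, and all distortions in the respective class. The setting of [2] is $\varepsilon=0$. For $\beta>0$ and $0<\varepsilon\le1$ we prove the following.

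(1) Theorems 3 and 5 give a constant $\kappa_0=\kappa_0(\beta)$ such that, whenever $\varepsilon p/r\ge\kappa_0$,
$$\frac{\beta}{17}\,r\ln\frac{\varepsilon p}{r}\;\le\;L_\varepsilon(p,r)\;\le\;(1+\beta)\,r\Big[\ln\Big(1+\frac{\varepsilon p}{r}\Big)+6\Big].$$
The examples behind the lower bound use squared norms as distortions.

(2) Theorem 3 also shows that the supremum of $T^G/T$ over $\mathcal F_\varepsilon$ and all dimensions is exactly $\alpha_1+\alpha_2$. For the sum rate, this is a factor of two.

(3) Theorem 5 and Corollary 1 show that $L_{\rm c}(p,r)$ is of order $r\ln(ep/r)$ for $p\ge\kappa_0$ and all $1\le r\le p$. In particular, a Gaussian auxiliary RV loses at most an absolute constant per dimension on $\mathcal F_{\rm c}$. This fails without convexity (Remark 3).

Our example is related to the distortion side information of Martinian, Wornell and Zamir [11], an external state that determines which samples matter. Here such a state is produced by the Gaussian source itself, through a fixed norm. The upper bound for $\mathcal F_{\rm c}$ combines additive test channels, as in [9], [10], with Milman's ellipsoid [12]. Bobkov and Madiman [13] used that ellipsoid earlier in entropy inequalities.

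¹ We could not verify the step in [2] where $I(X;W)$ and the conditional RDFs are minimized simultaneously. For a fixed conditional covariance, a Gaussian $W$ maximizes the conditional RDF. The statement of [2] enters only Remark 2, as an explicit hypothesis.

## II. Lower Bounds on the Loss of Gaussian Auxiliary RVs

*Notation.* Rates are in nats, $|\cdot|$ is the Euclidean norm, and $t^+=\max\{t,0\}$. We write $Z\in G(0,Q)$ for a centered Gaussian RV with covariance $Q$, and $Q_{Z|W}$ for a conditional covariance. For an index set $\mathcal S$, the subvector and principal submatrix are $z_{\mathcal S}$ and $Q_{\mathcal S}$. Determinants of empty matrices equal one.

We use the following consequence of the Donsker-Varadhan inequality, and its version conditioned on $W$:
$$\mathbf E\,e^{\varphi(Z,y)}\le c\ \text{ for all }y\quad\Longrightarrow\quad \mathbf E\,\varphi(Z,Y)\le I(Z;Y)+\ln c.\tag{3}$$

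The lower bounds rest on two intermediate results: a converse for all Gaussian $W$, and a realization of a better non-Gaussian $W$. Both concern the following source.

Fix $0<\varepsilon\le1$ and an integer $m\ge5$ so large that
$$\lambda\triangleq\sqrt m/(\ln m)^2\ge2 .$$
Put $k=\lceil2m/\varepsilon\rceil+2$. For independent $U\in G(0,I_m)$ and $V\in G(0,I_k)$, let $\gamma$ be the median of $|U|^2/|V|^2$. This ratio has mean $m/(k-2)$, so Markov's inequality gives $\gamma\le\varepsilon$. For $(s,u,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^k$, define $t(u,v)=\gamma|v|^2-|u|^2$ and
$$g(s,u,v)=\max\big\{s^2+|u|^2+|v|^2,\ (1+\gamma)|v|^2\big\}=|u|^2+|v|^2+\max\{s^2,t(u,v)\}.$$
The distortion $f$ is the sum of $g$ over $r$ blocks. It is the square of a norm and belongs to $\mathcal F_\varepsilon\cap\mathcal F_{\rm c}$. The total dimension is $r(1+m+k)\le5mr/\varepsilon$.

Block $j$ of the source is $(\Xi_j,N_j)$, where $\Xi_j\in G(0,\lambda)$ and $N_j=(U_j,V_j)\in G(0,I_{m+k})$. All these RVs are independent. With $t_j=t(N_j)$, the distortion level is
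$$\Delta=2r+\sum_{j=1}^r\mathbf E\big[|N_j|^2+t_j^+\big].\tag{4}$$

The choice of $\gamma$ gives $\mathbf P(t_j\le0)=1/2$. When $t_j\le0$, the coordinate $\Xi_j$ must be described. Otherwise $t_j$ is typically much larger than $\lambda$, and $\Xi_j$ does not affect the distortion. A Gaussian $W$ cannot adapt to these two cases, so each nat it carries saves only about half a nat of private rate.

**Theorem 1.** *Let $X=(\Xi,N)$ be the single source above, with distortion $f$ and level (4). Put $\Lambda=5+2\ln\lambda$. Every $W$ that is jointly Gaussian with $X$ satisfies*
$$I(X;W)+2R_{X|W}(\Delta)\ge\frac r2\big(\ln\lambda-\ln\Lambda-5\big).\tag{5}$$

*Proof.* Let $\widehat X=(\widehat\Xi,\widehat N)$ satisfy $\mathbf Ef(X-\widehat X)\le\Delta$. Put $a=I(X;W)$ and $b=I(X;\widehat X|W)$. We may assume $a+2b\le\frac r2\ln\lambda$. The random set $\mathcal A=\{j:t_j\le0\}$ is uniform on the subsets of $\{1,\dots,r\}$.

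We first show that $\Xi$ is reproduced accurately on $\mathcal A$. For a subset $\mathcal S$, define the diagonal matrix $M(\mathcal S)$ by
$$n^TM(\mathcal S)n=\sum_{j\in\mathcal S}(|u_j|^2+|v_j|^2)+\sum_{j\notin\mathcal S}(1+\gamma)|v_j|^2 .$$
Then $0\preceq M(\mathcal S)\preceq2I$ and $f(s,n)\ge|s_{\mathcal S}|^2+n^TM(\mathcal S)n$. Moreover, (4) says that $\mathbf E[N^TM(\mathcal A)N]=\Delta-2r$. The distortion constraint therefore implies
$$\mathbf E|\Xi_{\mathcal A}-\widehat\Xi_{\mathcal A}|^2\le2r+\mathbf E\big[2N^TM(\mathcal A)\widehat N-\widehat N^TM(\mathcal A)\widehat N\big].\tag{6}$$
For fixed $y$ and fixed $M=M(\mathcal S)$,
$$\mathbf E\exp\Big(\frac{2N^TMy-y^TMy}4\Big)=\exp\Big(\frac{|My|^2}8-\frac{y^TMy}4\Big)\le1 .$$
Summing over $\mathcal S$ bounds the same expectation, with $M=M(\mathcal A)$, by $2^r$. Now (3), (6) and $I(N;\widehat N)\le a+b$ give
$$\mathbf E|\Xi_{\mathcal A}-\widehat\Xi_{\mathcal A}|^2\le2r+4(a+b+r\ln2)\le r\Lambda.\tag{7}$$

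Next we bound the rate needed for (7). Given $W$, the vector $\Xi$ is Gaussian with the constant covariance $Q=Q_{\Xi|W}$. Hence, for all fixed $y$ and $\mathcal S$,
$$\mathbf E\big[\exp\big(-|\Xi_{\mathcal S}-y_{\mathcal S}|^2/2\Lambda\big)\,\big|\,W\big]\le\det(I+Q_{\mathcal S}/\Lambda)^{-1/2}.$$
Summing over $\mathcal S$ again, we can apply the conditional form of (3), with $c=2^r$, to
$$\varphi=\tfrac12\ln\det(I+Q_{\mathcal A}/\Lambda)-|\Xi_{\mathcal A}-y_{\mathcal A}|^2/2\Lambda .$$
By (7), this yields
$$b\ge\tfrac12\mathbf E\ln\det(I+Q_{\mathcal A}/\Lambda)-r/2-r\ln2 .$$

Fischer's inequality states that $\det P\le\det P_{\mathcal S}\det P_{\mathcal S^c}$ for $P\succ0$. Since $\mathcal A$ and $\mathcal A^c$ have the same law, it follows that
$$b\ge\tfrac14\ln\det(Q/\Lambda)-r/2-r\ln2 .$$
Also $a\ge I(\Xi;W)=\frac12\ln\det(\lambda Q^{-1})$. The matrix $Q$ cancels in $a+2b$, and (5) follows from $1+2\ln2<5/2$. ∎

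**Remark 1.** Time sharing among Gaussian auxiliary RVs does not evade (5), even with different distortion levels in different time slots. The matrix $Q$ then depends on a time-sharing RV that is independent of $X$, and hence of $\mathcal A$. The last two displays are averaged over that RV.

We now couple two copies of the source. Let $\Xi^0\in G(0,(\lambda-1)I_r)$ and $\xi^1,\xi^2\in G(0,I_r)$ be independent. Independently of these, let $N^1,N^2$ be standard and jointly Gaussian, with cross-covariance $\rho I$, $0\le\rho<1$. Put
$$X_i=(\Xi^0+\xi^i,\ N^i),\qquad f_i=f,\qquad\Delta_i=\Delta,\qquad i=1,2.\tag{8}$$
The joint covariance is positive definite. For $\rho=0$ the cross-covariance has rank $r$.

**Theorem 2.** *Consider the sources (8).*

*(a) If $\rho=0$, then $T\le r\big[\frac{2+\beta}8\ln\lambda+2\big]$.*

*(b) If $\rho$ is sufficiently close to $1$, then $T\le r\big[\frac14\ln\lambda+2\big]$.*

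*Proof.* Let $\theta=4\lambda\ln(2\lambda)$, and let $\chi_{ij}$ be the indicator of $\{t(N^i_j)<\theta\}$. Let $Y=\Xi^0+Z$, with an independent $Z\in G(0,I_r)$. Take the realization
$$W=\big(\chi_{1j},\ \chi_{2j},\ \chi_{1j}\chi_{2j}Y_j\big)_{j\le r},\qquad\widehat X_i=\big(\chi_{ij}Y_j,\ 0\big)_{j\le r}.$$
Thus $Y_j$ goes on the common link exactly when both decoders need it.

In block $j$, the distortion of decoder $i$ exceeds $|N_j^i|^2+t(N^i_j)^+$ by at most
$$\chi_{ij}(\xi^i_j-Z_j)^2+(1-\chi_{ij})\big((\Xi^0_j+\xi^i_j)^2-\theta\big)^+ .$$
The first square has mean $2$. The positive part has mean at most $\sqrt2$, by the inequality $x^+\le2\lambda e^{x/4\lambda}$. Both are independent of $\chi_{ij}$, so the level (4) is met.

Put $q=\mathbf E\chi_{ij}$ and $q_{12}=\mathbf E\chi_{1j}\chi_{2j}$. The indicators are independent of $(\Xi^0,\xi^1,\xi^2,Z)$, and $I(\Xi^0_j;Y_j)=\frac12\ln\lambda$. Therefore
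$$I(X;W)\le2r\ln2+\frac r2q_{12}\ln\lambda,\qquad I(X_i;\widehat X_i|W)\le\frac r2(q-q_{12})\ln\lambda,$$
and so
$$T\le2r\ln2+\frac r2\big[(1+\beta)q-\beta q_{12}\big]\ln\lambda.\tag{9}$$

By Stirling's formula, the density of $|U|^2$ is at most $1/(2\sqrt{\pi(m-2)})\le1/(2\sqrt m)$. The density of $t(U,V)$ obeys the same bound. Hence
$$0\le q-\tfrac12\le\frac{\theta}{2\sqrt m}\le\frac1{\ln m},\qquad\text{so}\qquad\tfrac12\big(q-\tfrac12\big)\ln\lambda\le\tfrac14 .$$

For (a), $q_{12}=q^2$, and by concavity the bracket in (9) is at most $\frac{2+\beta}4+(q-\frac12)$. For (b), $q_{12}\to q$ as $\rho\to1$, because $t(U,V)$ has a continuous law. The bracket then tends to $q$. Both claims follow from $2\ln2+\frac14<2$. ∎

Combining the two theorems gives the first main theorem.

**Theorem 3.** *Let $\beta>0$ and $0<\varepsilon\le1$.*

*(a) There is $\kappa_0\ge e$, depending only on $\beta$, with the following property. If $\varepsilon p/r\ge\kappa_0$, then some sources (2), with a squared norm in $\mathcal F_\varepsilon$ as distortion, satisfy*
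$$T^G-T\ge\frac\beta{17}\,r\ln\frac{\varepsilon p}r .$$

*(b) The supremum of $T^G/T$, over Gaussian sources of all dimensions, distortions in $\mathcal F_\varepsilon$, and levels with $T>0$, equals $\alpha_1+\alpha_2$.*

*Proof.* Since $\alpha_1+\alpha_2\le2$,
$$J(W)\ge\sum_{i=1}^2\frac{\alpha_i}2\big[I(X_i;W)+2R_{X_i|W}(\Delta_i)\big].$$
For the sources (8) and every $\rho$, Theorem 1 therefore gives
$$T^G\ge\frac{1+\beta}4\,r\,(\ln\lambda-\ln\Lambda-5).\tag{10}$$

(a) Take $\rho=0$ and $m=\lfloor\varepsilon p/(5r)\rfloor$, so that (2) holds. By (10) and Theorem 2(a),
$$T^G-T\ge r\Big[\frac\beta8\ln\lambda-O(\ln\Lambda)\Big]=r\Big[\frac\beta{16}\ln m-O(\ln\ln m)\Big],$$
with absolute implied constants. The claim follows once $\varepsilon p/r$ is large enough.

(b) Gray's inequality [14] gives $R_{X_i}(\Delta_i)\le I(X;W)+R_{X_i|W}(\Delta_i)$ for every $W$. A constant $W$ is Gaussian, so
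$$T^G\le\alpha_1R_{X_1}(\Delta_1)+\alpha_2R_{X_2}(\Delta_2)\le(\alpha_1+\alpha_2)T.\tag{11}$$
Conversely, (10) and Theorem 2(b) give ratios that tend to $1+\beta$ as $m\to\infty$. ∎

By (11), in the examples for part (b) the best Gaussian $W$ is asymptotically no better than an unused common link. With $r=1$ and $\rho=0$, the same estimates give a sum-rate ratio of at least $4/3-o(1)$.

## III. Upper Bounds on the Loss of Gaussian Auxiliary RVs

We now show that Theorem 3(a) has the correct order. For fixed $f$ and $\Delta$, let $\mathsf R(Q)$ be the RDF of a source in $G(0,Q)$. It is finite for both classes of distortions.

**Lemma 1.** *(a) If $(X,W)$ is jointly Gaussian, then $R_{X|W}(\Delta)\le\mathsf R(Q_{X|W})$.*

*(b) If $Q\preceq Q'$, then $\mathsf R(Q)\le\mathsf R(Q')$.*

*(c) If $0\prec K\preceq K'$ and $Q\succeq0$, then for every matrix $M$ of compatible size,*
$$\mathsf R(MK'M^T+Q)\le\mathsf R(MKM^T+Q)+\tfrac12\ln\det(K'K^{-1}).$$

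*Proof.* (a) Encode $X-\mathbf E[X|W]$, which is independent of $W$.

(b) Write the larger source as a sum of independent RVs with covariances $Q$ and $Q'-Q$. Subtract the second from its reproduction.

(c) Write the source as $M(Z+Z')+Z''$, with independent RVs of covariances $K$, $K'-K$ and $Q$. Add $MZ'$ to a reproduction of $MZ+Z''$. This adds at most $I(Z+Z';Z')$ to the mutual information. ∎

The canonical variable form of the sources (2) provides a realization
$$X_i=A_iS+B_iN_i,\qquad S\in G(0,I_r),\quad N_i\in G(0,I_p),\tag{12}$$
with $S,N_1,N_2$ independent. Indeed, a canonical pair with correlation $d$ can be written as $\sqrt d\,S_j+\sqrt{1-d}\,N_{ij}$, $i=1,2$.

The next theorem constructs, for one decoder, a Gaussian observation of $S$. The observation reveals little beyond a given reproduction, yet it is nearly as useful as $S$ itself.

**Theorem 4.** *Let $X=AS+BN$ be one of the sources (12), and let $\mathbf Ef(X-\widehat X)\le\Delta$. There is an observation $Y=HS+Z$, with $Z$ nondegenerate Gaussian and independent of $(S,N,\widehat X)$, such that*
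$$I(S;Y|\widehat X)\le a,\qquad\mathsf R(AQ_{S|Y}A^T+BB^T)\le I(X;\widehat X|S)+b,\tag{13}$$
*with the following values of $a$ and $b$.*

*(a) If $f\in\mathcal F_\varepsilon$, $0<\varepsilon\le1$, then $a=2r$ and $b=r\ln\big(4(1+\varepsilon p/r)\big)+2r$.*

*(b) If $f\in\mathcal F_{\rm c}$, then $a=r\ln(6e\mu)$ and $b=r\ln(4e\mu p/r)+r$, where $\mu$ is an absolute constant.*

*Proof.* Put $E=X-\widehat X$ and $c=I(X;\widehat X|S)=I(BN;\widehat X,S)$. Every function of $(\widehat X,S)$ has mutual information at most $c$ with $BN$. In particular, $\widehat X-AS$ reproduces $BN$ with error $E$ and rate at most $c$.

(a) Let $\bar N=\mathbf E[N|\widehat X,S]$, $\bar E=AS+B\bar N-\widehat X$ and $u=\mathbf E|\bar E|^2$. Orthogonality gives $\mathbf E|B(N-\bar N)|^2\le\Delta-u$. Define
$$\theta=\max\{u,2\varepsilon\Delta\}/r,\qquad\Gamma=BB^T+\theta I,\qquad Y=AS+Z,\quad Z\in G(0,\Gamma).$$

Let $\Pi$ be the orthogonal projection onto the range of $\Gamma^{-1/2}A$, which has dimension at most $r$. Bound the mutual information by the divergence of $\Gamma^{-1/2}Y$, given $S$, from the Gaussian law with mean $\Pi\Gamma^{-1/2}\widehat X$ and identity covariance. Since $\mathbf E\bar N\bar N^T\preceq I$,
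$$I(S;Y|\widehat X)\le\tfrac12\mathbf E\big|\Pi\Gamma^{-1/2}(\bar E-B\bar N)\big|^2\le u/\theta+r\le2r .$$

For the second bound in (13), put $K=Q_{S|Y}=(I+A^T\Gamma^{-1}A)^{-1}$ and
$$C_1=B^T\Gamma^{-1}AK^{1/2},\qquad C_2=\sqrt\theta\,\Gamma^{-1}AK^{1/2}.$$
Then $AK^{1/2}=BC_1+\sqrt\theta C_2$ and $C_1^TC_1+C_2^TC_2\preceq I_r$. With $\tau=(1+\varepsilon p/r)^{-1}$, it follows that
$$\frac{\tau^2}8AKA^T\preceq BC_1C_1^TB^T+Q_\eta,\qquad Q_\eta\triangleq\frac{\tau^2\theta}4C_2C_2^T,\qquad\operatorname{trace}Q_\eta\le\frac{\tau^2\theta r}4 .$$
Apply Lemma 1(c), then (b), then (c) again, using $\det(I+C_1C_1^T)\le2^r$. The result is
$$\mathsf R(AKA^T+BB^T)\le r\ln(4/\tau)+\mathsf R(BB^T+Q_\eta).\tag{14}$$
It remains to reproduce $BN+\eta$, for an independent $\eta\in G(0,Q_\eta)$, at rate at most $c+2r$.

If $u\ge2\varepsilon\Delta$, use the reproduction $B\bar N$. Its rate is at most $c$, and its distortion is at most $(1+\varepsilon)(\Delta-u+u/4)\le\Delta$.

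If $u<2\varepsilon\Delta$, use $\widehat X-AS$, again of rate at most $c$. Now $\mathbf E|\eta/\tau|^2\le\varepsilon\Delta/2$, so convexity gives
$$\mathbf Ef(E+\eta)\le(1-\tau)\mathbf Ef(E)+\tau\mathbf Ef(E+\eta/\tau)\le(1-\tau)\Delta+\tau(1+\varepsilon)\Big(1+\frac\varepsilon2\Big)\Delta\le\omega\Delta,$$
where $\omega=1+2\tau\varepsilon$. Since $f(x/\omega)\le f(x)/\omega$, scaling shows that $\mathsf R((BB^T+Q_\eta)/\omega^2)\le c$. By Lemma 1(c),
$$\mathsf R(BB^T+Q_\eta)\le c+p\ln\omega\le c+2r .$$
Together with (14), this proves (a).

(b) Consider the symmetric convex body
$$\mathcal K=\big\{(z,v)\in\mathbb R^r\times\mathbb R^p:\ |z|^2\le r,\ |v|^2\le p,\ f(Az+Bv)\le\Delta\big\}$$
and its projection $\mathcal B$ onto $\mathbb R^r$. Write $\|\cdot\|_{\mathcal B}$ for the norm with unit ball $\mathcal B$. By convexity of $f$,
$$\|z\|_{\mathcal B}\le1+|z|^2/r+|v|^2/p+f(Az+Bv)/\Delta\qquad\text{for all }z,v.$$
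Apply this to $z=\frac12(S-\mathbf E[S|\widehat X])$ and $v=\frac12(N-\mathbf E[N|\widehat X])$. Then $Az+Bv=\frac12(E-\mathbf E[E|\widehat X])$, so evenness and Jensen's inequality give $\mathbf Ef(Az+Bv)\le\Delta$. Consequently,
$$\mathbf E\big\|S-\mathbf E[S|\widehat X]\big\|_{\mathcal B}\le5.\tag{15}$$

Milman's theorem [12] states that, for an absolute constant $\mu$, every symmetric convex body $\mathcal B\subset\mathbb R^r$ admits a centered ellipsoid $\mathcal E$ with
$$\operatorname{vol}\mathcal E=\operatorname{vol}\mathcal B,\qquad\operatorname{vol}(\mathcal B+\mathcal E)\le\mu^r\operatorname{vol}\mathcal B .$$
Comparison with the density proportional to $\exp(-r\|z\|_{\mathcal B+\mathcal E}/s)$ then shows that every RV $\zeta$ in $\mathbb R^r$ satisfies
$$\mathbf E\|\zeta\|_{\mathcal B+\mathcal E}\le s\quad\Longrightarrow\quad h(\zeta)\le\ln\operatorname{vol}\mathcal B+r\ln(e\mu s).\tag{16}$$

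Let $D$ be the covariance of the uniform law on $\mathcal E$, and put $Y=S+Z$ with $Z\in G(0,D)$. Then $h(Z)\ge\ln\operatorname{vol}\mathcal B$ and $\mathbf E\|Z\|_{\mathcal E}\le1$. By (15) and (16),
$$I(S;Y|\widehat X)\le h\big(S-\mathbf E[S|\widehat X]+Z\big)-h(Z)\le r\ln(6e\mu).$$

Since $Q_{S|Y}\preceq D$, it remains to reproduce $X'=AZ+BN$ at rate at most $c+b$. Put $\delta=r/(2p)\le1/2$. Split $N=N'+N''$ into independent Gaussian RVs with covariances $(1-\delta)^2I$ and $(2\delta-\delta^2)I$. Let $U$ be uniform on $\mathcal B$ and independent of $(Z,N',N'')$. Let $V$ be the shortest vector with $(U,V)\in\mathcal K$. Define
$$\widetilde Z=Z-\delta U,\qquad\widetilde N=N''-\delta V .$$
We have $\mathbf E\|\widetilde Z\|_{\mathcal B+\mathcal E}\le2$ and $\mathbf E|\widetilde N|^2\le2\delta p$. Hence (16) and the Gaussian entropy bound give
$$\begin{aligned}I(Z,N;\widetilde Z,\widetilde N)&\le\big[h(\widetilde Z)-h(\delta U)\big]+\big[h(\widetilde N)-h(N''|N)\big]\\&\le r\ln\frac{2e\mu}\delta-\frac p2\ln\big[(1-\delta/2)(1-\delta)^2\big]\\&\le r\ln\frac{2e\mu}\delta+2\delta p=b .\end{aligned}$$

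Generate $F$ from $BN'$ alone, so that $(BN'/(1-\delta),F)$ has the law of $(BN,\widehat X-AS)$. The reproduction
$$\widehat X'=A\widetilde Z+B\widetilde N+(1-\delta)F$$
satisfies $I(X';\widehat X')\le b+I(N';F)\le b+c$, by the chain rule. Its error is the convex combination
$$X'-\widehat X'=\delta\,(AU+BV)+(1-\delta)\Big(\frac{BN'}{1-\delta}-F\Big).$$
Each of the two vectors has mean distortion at most $\Delta$. By convexity, so does the error. ∎

The second main theorem merges the observations of the two decoders into one auxiliary RV.

**Theorem 5.** *For all $\beta\ge0$, $1\le r\le p$ and $0<\varepsilon\le1$,*
$$L_\varepsilon(p,r)\le(1+\beta)\,r\Big[\ln\Big(1+\frac{\varepsilon p}r\Big)+6\Big],\qquad L_{\rm c}(p,r)\le(1+\beta)\,r\Big[\ln\frac pr+C\Big],$$
*where $C$ is an absolute constant. Gaussian auxiliary RVs of dimension $r$ suffice for both bounds.*

*Proof.* Take any $W$ and any admissible test channels $\mathbf P_{\widehat X_i|X_i,W}$. Let the two channels act independently, and let $(W,\widehat X_1,\widehat X_2)$ be conditionally independent of $(S,N_1,N_2)$ given $X$. Put
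$$I_0=I(X;W),\qquad I_i=I(X_i;\widehat X_i|W),\qquad c_i=I(X_i;\widehat X_i|S).$$
Let $Y_1,Y_2$ be given by Theorem 4, with independent noises. Write $K_i=Q_{S|Y_i}$ and $P_i=K_i^{-1}\succeq I$.

The chain rule and (13) give
$$I_0+I_i\ge I(X;\widehat X_i)\ge I(S;\widehat X_i)+c_i\ge\tfrac12\ln\det P_i-a+c_i.\tag{17}$$
The sources are independent given $S$, and $I(S;Y_1,Y_2|\widehat X_1,\widehat X_2)\le2a$. Hence, in the same way,
$$I_0+I_1+I_2\ge I(S;\widehat X_1,\widehat X_2)+c_1+c_2\ge\tfrac12\ln\det(P_1+P_2-I)-2a+c_1+c_2.\tag{18}$$

Now put $K_0=(K_1+K_2)/2\preceq I$ and
$$W^*=(K_0^{-1}-I)^{1/2}S+Z_0,$$
with an independent $Z_0\in G(0,I_r)$. Then $Q_{S|W^*}=K_0\succeq K_i/2$. By Lemma 1 and (13),
$$R_0^*\triangleq I(X;W^*)\le-\tfrac12\ln\det K_0,\qquad R_i^*\triangleq R_{X_i|W^*}(\Delta_i)\le c_i+b+\tfrac12\ln\det(2K_0P_i).$$
Observe that $P_1K_0P_2=(P_1+P_2)/2\preceq P_1+P_2-I$. With $\sigma=a+b+\frac r2\ln2$, comparison with (17) and (18) yields
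$$R_0^*+R_i^*\le I_0+I_i+\sigma,\qquad R_0^*+R_1^*+R_2^*\le I_0+I_1+I_2+2\sigma .$$

Add these three inequalities with weights $1-\alpha_2$ (for $i=1$), $1-\alpha_1$ (for $i=2$) and $\beta$. This gives
$$J(W^*)\le I_0+\alpha_1I_1+\alpha_2I_2+(1+\beta)\sigma .$$
Take the infimum over $W$ and the test channels, and insert the values of $a$ and $b$ from Theorem 4. ∎

**Corollary 1.** *Let $\beta>0$. There are positive constants $c(\beta)$ and $C'$, the latter absolute, such that for $p\ge\kappa_0$ and all $1\le r\le p$,*
$$c(\beta)\,r\ln(ep/r)\le L_{\rm c}(p,r)\le C'\,r\ln(ep/r).$$

*Proof.* The upper bound is Theorem 5. For $p/r\ge\kappa_0$, the lower bound is Theorem 3(a) with $\varepsilon=1$. Otherwise apply Theorem 3(a) with the smaller rank $\lfloor p/\kappa_0\rfloor$. The resulting loss is at least $\beta p/(34\kappa_0)$, and $p\ge r\ln(ep/r)$. ∎

**Remark 2.** Let $\beta>0$ and $\varepsilon p\ge\kappa_0$. Taking $r=\lfloor\varepsilon p/\kappa_0\rfloor$ in Theorem 3(a) gives $L_\varepsilon(p,p)\ge\beta\varepsilon p/(34\kappa_0)$.

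In the other direction, replacing the square error by $f\in\mathcal F_\varepsilon$ cannot decrease $T$. By scaling and Lemma 1(c), it increases each Gaussian RDF by at most $\frac p2\ln(1+\varepsilon)$. Thus $L_\varepsilon(p,p)\le L_0(p,p)+\varepsilon p$. Under the hypothesis $L_0=0$, which is the statement of [2], the worst-case loss is therefore of order $\varepsilon p$. The error term in this direct perturbation of [2] cannot be improved in order.

**Remark 3.** Without convexity, the loss is unbounded already for $p=1$ and $\beta>0$. For a positive integer $n$, take
$$f(x)=\operatorname{dist}(x,\mathbb Z)^2,\qquad\Delta_i=n^{-2},\qquad X_i=n^2S+N_i/(4n).$$
Let $W$ be $X_1$ rounded to a multiple of $1/n$ and reduced modulo $1$. It meets both distortion levels with no private rate, so $T\le\ln n$.

Now let $W$ be Gaussian. If $Q_{X_i|W}\le1$ for some $i$, then $I(X;W)\ge2\ln n$. Otherwise each $X_i$ modulo $1$ has conditional density at most $1+(2\pi)^{-1/2}$. The Shannon lower bound on the circle then gives $R_{X_i|W}(\Delta_i)\ge\ln n-2$. In both cases $J(W)\ge(1+\beta)(\ln n-2)$.

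## IV. Concluding Remarks

For weights with $\alpha_1+\alpha_2>1$, Gaussian auxiliary RVs cease to be optimal under arbitrarily small perturbations of the Euclidean norm, once the dimension is large. They can then lose the full factor $\alpha_1+\alpha_2$. For even convex difference distortions they remain within $O(r\ln(ep/r))$ nats of the optimal weighted rate, and for large $p$ this order cannot be improved.

The multiplicative bound is exact, while the additive bounds match only up to factors that depend on the weights. The sharp leading constants remain open, as does the precise behavior of $L_\varepsilon(p,r)$ for $\varepsilon p/r<\kappa_0$.
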